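# The Price of Nonlinearity: Sharp limits for boosted control functions with finitely many environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data from several environments make it possible to learn predictors that withstand distributional shifts despite hidden confounding. The boosted control function (BCF) of Gnecco, Peters, Engelke and Pfister extends this approach from linear to nonlinear structural functions. We determine what the extension costs in samples. We study Gaussian models in which shifts span $q$ directions and the structural function is linear up to an $\varepsilon$-Lipschitz term, and we let the statistician choose the $K$ training environments. Suppose that $\sqrt{(\log K)/q}\ll\varepsilon\ll1$ and that the sample size $n$ is much larger than the number of covariates. Then the minimax squared error for the BCF, under the best choice of environments, is
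$$\Big(\frac1{c^2}+\frac{2n\log K}{\sigma^2q^2}\Big)^{-1}+o(1),$$
where $c$ bounds the confounding and $\sigma^2$ is the noise variance. With $q$ covariates, a vanishing nonlinearity therefore raises the sample complexity from $q$ to $q^2/\log K$. No such loss occurs with a Gaussian exogenous variable. Shifts of length about $\sqrt{2\log K}$ are optimal, while well-separated environments can require exponentially many samples. The lower bound rests on a nonexpansive denoiser built from optimal transport.

## 1 Introduction

Training data often come from finitely many environments, such as hospitals or experimental conditions. When hidden variables affect both the covariates and the response, differences between environments reveal which predictive relations survive a shift. For linear models, this idea underlies instrumental variable regression and anchor regression (Rothenhäusler et al., 2021).

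Gnecco et al. (2023) carry the idea over to nonlinear structural functions, building on the control functions of Newey et al. (1999). Their target, the boosted control function (BCF), is invariant and is worst-case optimal under strong shifts. If the control function is linear, $q+1$ overlapping environments that span the $q$ shift directions identify the BCF, with no restriction on the structural function. This is the same number of environments that a linear model needs. They also bound the error of their estimator by the errors of two regressions, up to a constant determined by an angle between subspaces. These results leave open whether nonlinearity costs anything beyond the regressions themselves.

We show that it does, even when the nonlinearity is too small to matter for regression. Suppose the gradient of the structural function stays within $\varepsilon$ of a constant vector. If $\varepsilon\ll q^{-1/2}$, a sample size proportional to the dimension suffices. If $\varepsilon\gg\sqrt{(\log K)/q}$, every estimator needs order $q^2/\log K$ samples, however the $K$ environments are placed and weighted. We find the limiting minimax error exactly, and we give environments and an estimator that attain it. The lower bounds hold when the first stage is known, and they extend to worst-case prediction risk.

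Identification with discrete instruments is studied by D'Haultfœuille and Février (2015), Torgovitsky (2015) and Newey and Stouli (2021). Inference with many instrument levels is studied by van der Laan et al. (2025). In invariant learning, Rosenfeld et al. (2021) and Wald et al. (2022) prove that particular objectives or interpolating rules fail, and Kostin et al. (2026) give lower bounds for selecting invariant feature sets from target data. We know of no earlier lower bound for estimating the BCF.

The closest technical precedent is the theory of partially linear models (Robinson, 1988; Chamberlain, 1992). Combined with the relation between mutual information and estimation error (Guo et al., 2005), its efficiency bound already points to the quantity $q^2/(2n\log K)$. That bound concerns a fixed dimension and perturbations that shrink with $n$. Here the perturbations have constant size and must stay nearly linear, whereas the classical least favorable perturbation can be arbitrarily steep. Constructing a nearly flat substitute that gives the same constant is the main step of this work. Approximately linear models go back to Box and Draper (1959) and Sacks and Ylvisaker (1978), and the tension between overlap and dimension is discussed by D'Amour et al. (2021).

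## 2 Nearly Linear SIMDGs

We work in a Gaussian case of the simultaneous equation models for distribution generalization (SIMDGs) of Gnecco et al. (2023). Throughout, $|\cdot|$ is the Euclidean norm, and $\mathbb R^q$ is identified with the first $q$ coordinates of $\mathbb R^p$.

**Setting 1 (Nearly linear Gaussian model).** *Fix $c,\sigma>0$ and $B\ge c$. Let $1\le q\le p$ and*
$$X=Z+V,\qquad Y=f_0(X)+U,\qquad U=\gamma^\top V+\sigma\xi,\tag{1}$$
*where $Z\sim Q$, $V\sim N(0,I_p)$ and $\xi\sim N(0,1)$ are independent. The **design** $Q$ is a known centered distribution on $\mathbb R^q$ with nonsingular covariance. For $K\ge q+1$, let $\mathcal D_K$ be the set of designs supported on at most $K$ points. The unknown pair $(f_0,\gamma)$ belongs to the set $\Theta_\varepsilon$ defined by*
$$f_0(x)=\alpha^\top x+h(x),\qquad|\alpha|\le B,\qquad h\text{ is }\varepsilon\text{-Lipschitz},\qquad|\gamma|\le c.$$
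*We observe $n$ independent copies of $(X,Y,Z)$, whose distribution we denote by $P_{\rm tr}$.*

Let $\beta$ be the projection of $\gamma$ onto $\mathbb R^q$. The BCF adds to $f_0$ the conditional mean of $U$ given the unshifted coordinates of $X$, so
$$f_\star(x)=f_0(x)+(\gamma-\beta)^\top x .$$
Write $P_z$ for the distribution obtained by setting $Z=z\in\mathbb R^q$, and let $\mathcal R(P,f)=\mathrm E_P[(Y-f(X))^2]$. Since $Y-f_\star(X)=\beta^\top V+\sigma\xi$, we have $\mathcal R(P_z,f_\star)\le\sigma^2+c^2$ for every $z$.

**Definition 1 (Minimax error and worst-case risk).** *Let $\|\cdot\|$ be the norm of $L_2(P_{\rm tr})$. For $k\ge0$, define*
$$\mathcal M_n(Q,\varepsilon)=\inf_{\hat f}\sup_{\Theta_\varepsilon}\mathrm E\|\hat f-f_\star\|^2,\qquad\mathcal W_n(Q,\varepsilon,k)=\inf_{\hat f}\sup_{\Theta_\varepsilon}\mathrm E\sup_{|z|\le k}\mathcal R(P_z,\hat f),$$
*where the infima run over all estimators.*

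**Remark 2 (Scope of the model).** Every SIMDG with nondegenerate Gaussian noise takes the form (1) after whitening and rotating the covariates. Every $Q\in\mathcal D_K$ satisfies Assumption 3 of Gnecco et al. (2023), so the BCF is identifiable. As in their rate analysis, the first stage is known, and hence $V$ is observed. Our lower bounds remain valid if the first stage must be estimated or if $\Theta_\varepsilon$ is enlarged.

Neither a categorical $Z$ nor a small nonlinearity is costly on its own. Below, $C$ denotes a constant depending only on $c$, $\sigma$ and $B$.

**Proposition 3 (Two easy cases).** *Assume Setting 1 and $n\ge2p$.*

*(a) If $Q$ is uniform on the $q+1$ vertices of a regular simplex, $\operatorname{Cov}(Z)=I_q$ and $q\varepsilon^2\le1$, then $\mathcal M_n(Q,\varepsilon)\le C(p/n+q\varepsilon^2)$.*

*(b) If $Q=N(0,I_q)$ and $\varepsilon\le1$, then $\mathcal M_n(Q,\varepsilon)\le C(p/n+\varepsilon^2)$.*

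Appendix A.1 contains the proof.

## 3 Lower Bounds for Categorical Environments

Let $z_1,\dots,z_K$ list the atoms of $Q\in\mathcal D_K$, with repetitions if needed. Take $\gamma=\beta\in\mathbb R^q$ and $f_0(x)=\psi(x)-\beta^\top x$. Then $f_\star=f_0$ and
$$Y=\psi(X)-\beta^\top Z+\sigma\xi.\tag{2}$$
If $\psi(X)$ predicts $\beta^\top Z$ well, the response says little about $\beta$, although the BCF depends strongly on it.

Such a function $\psi$ can be nearly flat, because most linear functions have a small Lipschitz constant on $K$ given points (Johnson and Lindenstrauss, 1984). Accordingly, define
$$\delta=4\sqrt{(\log K)/q},\qquad\kappa=c\delta,$$
$$\mathcal B=\{\beta\in\mathbb R^q:\ |\beta|\le c,\ \ \beta^\top(z_i-z_j)\le\kappa|z_i-z_j|\text{ for all }i,j\}.$$

### 3.1 Arbitrary Environments

We first need a stable predictor of $Z$. The posterior mean is unsuitable, since it is steep between distant environments.

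**Proposition 4 (Nonexpansive denoiser).** *For any $z_1,\dots,z_K\in\mathbb R^q$ there is a $1$-Lipschitz map $\Psi:\mathbb R^q\to\mathbb R^q$ such that, for $G\sim N(0,I_q)$ and every $j$,*
$$\mathrm E|\Psi(z_j+G)-z_j|^2\le2\log K.$$

Appendix A.2 contains the proof. For $|\beta|\le c$, this only makes $\beta^\top\Psi$ a $c$-Lipschitz function. The next result lowers the Lipschitz constant to $\varepsilon$, with almost no loss of accuracy when $\varepsilon\gg\kappa$.

**Proposition 5 (Masking the confounder).** *Let $\varepsilon>\kappa$ and $A=1+4\kappa^2/(\varepsilon-\kappa)^2$. There are functions $\psi_\beta:\mathbb R^q\to\mathbb R$, $\beta\in\mathbb R^q$, that are $\varepsilon$-Lipschitz in $x$ and uniformly Lipschitz in $\beta$, with the following property. For every $x$, almost every $\beta\in\mathcal B$ and every $j$,*
$$|\nabla_\beta\psi_\beta(x)-z_j|^2\le A\,|\Psi(x)-z_j|^2.$$

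Appendix A.3 contains the proof. With $\psi=\psi_\beta$ in (2), the Fisher information of one observation about $\beta$ has trace at most $2A(\log K)/\sigma^2$. This information must be shared among $q$ coordinates, which leads to the following bound.

**Theorem 6 (Lower bound for every design).** *Assume Setting 1, let $Q\in\mathcal D_K$ and $\varepsilon>\kappa$, and define*
$$\underline\rho=\left(\frac{K(1+\delta)^4}{(K-1)c^2}+A\,\frac{2n\log K}{\sigma^2q^2}\right)^{-1}.$$
*Then, for all $n$ and $k$,*
$$\mathcal M_n(Q,\varepsilon)\ge\big(\sqrt{\underline\rho}-\varepsilon\big)_+^2,\qquad\mathcal W_n(Q,\varepsilon,k)\ge\sigma^2+k^2\big(\sqrt{\underline\rho/2}-\varepsilon\big)_+^2.$$

Appendix A.4 contains the proof. The bound holds for shifts of any size and for any environment probabilities.

### 3.2 Well-Separated Environments

Stronger shifts help in linear models. They also make the first stage easier to estimate, as Experiment 2 of Gnecco et al. (2023) illustrates. For the BCF they can be very harmful.

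**Proposition 7 (Separation hides the BCF).** *Assume Setting 1. Let $Q\in\mathcal D_K$ have atoms at mutual distance at least $\Delta$, and let $\kappa<\varepsilon<c$. Then*
$$\mathcal M_n(Q,\varepsilon)\ge(c-\varepsilon)^2\Big(1-nK\exp\big\{-(1-\kappa/\varepsilon)^2\Delta^2/8\big\}\Big).$$

Appendix A.5 contains the proof.

**Example 1 (From linear to exponential sample size).** Take $p=q$ and the simplex of Proposition 3(a), for which $\Delta^2=2(q+1)$. If $\varepsilon=q^{-0.51}$, then $\mathcal M_n\to0$ whenever $n/q\to\infty$. If $\varepsilon=q^{-0.49}$, then $\mathcal M_n\ge c^2-o(1)$ for all $n\le e^{q/5}$.

## 4 Optimal Environments and Estimation

Define
$$\widetilde V=\mathrm E[Z\mid X]-Z,\qquad D=\mathrm E[\widetilde V\widetilde V^\top]=\mathrm E[\operatorname{Cov}(Z\mid X)]\in\mathbb R^{q\times q}.$$
The vector $\widetilde V$ is orthogonal to every function of $X$. Hence $\mathrm E[\widetilde VY]=D\beta$, whatever the structural function is. This is the moment condition of Robinson (1988). A good design makes $D$ large, so its shifts should be as large as possible while $X$ still does not reveal the environment.

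**Proposition 8 (Optimal environments).** *Let $q\to\infty$, $K\ge q+1$ and $\log K=o(q)$. There are designs $Q\in\mathcal D_K$ such that $|Z|^2\le2\log K$,*
$$(1-o(1))\frac{2\log K}{q}I_q\preceq D\preceq\operatorname{Cov}(Z)\preceq(1+o(1))\frac{2\log K}{q}I_q,$$
*and, for large $q$, $\operatorname{Var}h(X)\le2\varepsilon^2$ for every $\varepsilon$-Lipschitz function $h$.*

Appendix A.6 contains the proof. The threshold $2\log K$ for nearly orthogonal signals is an instance of the all-or-nothing phenomenon (Niles-Weed and Zadik, 2020). We need it in every direction at once, and we prove it directly.

**Algorithm 1 (Orthogonalized BCF estimator).** Let $n_0=\lceil\sqrt{np}\rceil$ and $v=\sigma^2q^2/(2n\log K)$.

1. Let $\hat a_0$ be the average of $Y_i$ over the first $n_0$ observations.
2. Let $\hat a$ be the average of $V_i(Y_i-\hat a_0)$ over the next $n_0$ observations.
3. Let $\tilde\beta$ be the average of $D^{-1}\widetilde V_i(Y_i-\hat a_0-\hat a^\top X_i)$ over the remaining observations.
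4. Set $\hat\beta=c^2\tilde\beta/(c^2+v)$ and return $\hat f(x)=\hat a_0+(\hat a-\hat\beta)^\top x$.

The last step is the linear shrinkage of Pinsker (1980). We can now state the main result.

**Theorem 9 (Exact price of nonlinearity).** *Assume Setting 1 and let $q\to\infty$, with*
$$K\ge q+1,\qquad n/p\to\infty,\qquad\varepsilon\to0,\qquad q\varepsilon^2/\log K\to\infty.$$
*Then*
$$\inf_{Q\in\mathcal D_K}\mathcal M_n(Q,\varepsilon)=\rho+o(1),\qquad\text{where}\quad\rho=\Big(\frac1{c^2}+\frac{2n\log K}{\sigma^2q^2}\Big)^{-1}.$$
*Algorithm 1 attains this value under the designs of Proposition 8. In particular, some choice of environments permits uniformly consistent estimation of the BCF if and only if $n(\log K)/q^2\to\infty$.*

*If moreover $\varepsilon^2\log K\to0$, then for every fixed $k$,*
$$\sigma^2+\tfrac12k^2\rho-o(1)\le\inf_{Q\in\mathcal D_K}\mathcal W_n(Q,\varepsilon,k)\le\sigma^2+c^2+k^2\rho+o(1).$$

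Appendix A.7 contains the proof. The last display compares estimators with the population BCF, whose risk never exceeds $\sigma^2+c^2$. For large $k$, staying within a constant of that risk takes order $k^2q^2/\log K$ samples.

**Example 2 (Tripling the optimal shifts).** For $K=q+1$, the design of Proposition 8 is a regular simplex with $\Delta^2\sim4\log q$. Take $p=q$ and $\varepsilon$ as in Theorem 9. Then $n=q^2$ samples give vanishing error. If all shifts are multiplied by three, Proposition 7 shows that the error is at least $c^2-o(1)$ even for $n=q^3$.

**Remark 10 (The angle condition).** In the proof of Proposition 21 of Gnecco et al. (2023), the error of the additive regression is multiplied by $1/\sin\theta$. Here $\theta$ is the angle between the functions of $X$ and those functions of $V$ that have mean zero given the unshifted coordinates. Testing with $u^\top V$ for unit vectors $u\in\mathbb R^q$, and using Proposition 4, gives
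$$\sin^2\theta\le\operatorname{tr}(D)/q\le2(\log K)/q.$$
No estimator can avoid a factor of this order. Take $p=q$, $\varepsilon=2\kappa$, $n\asymp q^2/\log K$ and the design of Proposition 8. By (8) below, with $n_0=\lfloor n/2\rfloor$, the additive regression function can be estimated with squared error $O((\log K)/q)$. By Theorem 6, the minimax error for the BCF stays bounded away from zero.

## 5 Conclusion and Future Work

Finitely many environments identify the BCF for arbitrary structural functions when the control function is linear, but the sample complexity of the linear model does not carry over. For polynomially many environments, a nonlinearity of size $q^{-1/2+o(1)}$ almost squares it under the best design. Under a standardized simplex design it becomes exponential.

Three questions remain. We have not determined what happens for $\varepsilon$ between $q^{-1/2}$ and $\sqrt{(\log K)/q}$. Our upper bound uses a known first stage, and estimating that stage may increase the error. Finally, our derivation of the constant $2\log K$ uses Gaussian noise, and its counterpart for other noise distributions is open.

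## Appendix A: Proofs

We use the following standard facts about a standard Gaussian vector $G$ and an $L$-Lipschitz function $g$:

- Stein's identity: $\mathrm E[Gg(G)]=\mathrm E\nabla g(G)$.
- The Poincaré inequality: $\operatorname{Var}g(G)\le\mathrm E|\nabla g(G)|^2$.
- Concentration: $\mathbb P(g(G)>\mathrm Eg(G)+Lt)\le e^{-t^2/2}$ for $t\ge0$.

We also use the cap bound: a coordinate of a uniform unit vector in $\mathbb R^d$ exceeds $t\ge0$ with probability at most $e^{-dt^2/2}$.

Put $a=\alpha+\gamma$ and $a_0=\mathrm EY=\mathrm Eh(X)$. Then
$$Y=a^\top X+h(X)-\beta^\top Z+\sigma\xi,\qquad f_\star(x)=(a-\beta)^\top x+h(x).\tag{3}$$

### A.1 Proof of Proposition 3

In case (a), conditioning on $Z$ gives $\operatorname{Var}h(X)\le\varepsilon^2(1+\mathrm E|Z|^2)\le2q\varepsilon^2$. In case (b), the Poincaré inequality gives $\operatorname{Var}h(X)\le2\varepsilon^2$.

By (3), the affine function $a_0+(a-\beta)^\top x$ has squared distance $\operatorname{Var}h(X)$ from $f_\star$. Since $\operatorname{Cov}(X)\preceq2I_p$, it suffices to estimate its coefficients. Lemma 11 below, with $n_0=\lfloor n/2\rfloor$, handles the intercept and the last $p-q$ slopes.

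The first $q$ slopes equal $\mathrm E[ZY]-\mathrm E[Zh(X)]$, and Bessel's inequality gives $|\mathrm E[Zh(X)]|^2\le\operatorname{Var}h(X)$. Estimate them by averaging $Z_i(Y_i-\hat a_0)$ over the second half of the sample. We have $\mathrm E[|Z|^2(Y-a_0)^2]\le Cq$. In case (a) this holds because $|Z|^2=q$. In case (b) it follows from Cauchy–Schwarz, since $Y-a_0$ has a bounded fourth moment by concentration. The total variance of the average is therefore at most $Cq/n$. ∎

**Lemma 11 (Pilot estimates).** *Suppose that $\operatorname{Cov}(Z)\preceq I_q$, $\varepsilon\le1$ and $\operatorname{Var}h(X)\le2$. For any $1\le n_0\le n/2$, steps 1 and 2 of Algorithm 1 satisfy*
$$\mathrm E(\hat a_0-a_0)^2+\mathrm E|\hat a-a|^2\le C(\varepsilon^2+p/n_0).$$

*Proof.* By (3), $\operatorname{Var}Y\le C$, which handles $\hat a_0$. Given $\hat a_0$, the mean of $\hat a$ is $a+\mathrm E\nabla h(X)$, which lies within $\varepsilon$ of $a$.

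For the variance, it suffices to show that $\mathrm E[|V|^2(Y-a_0)^2]\le Cp$. Given $Z$, the response is a $C$-Lipschitz function of $(V,\xi)$, so $Y-\mathrm E[Y\mid Z]$ has a bounded fourth moment. The remainder $\mathrm E[Y\mid Z]-a_0$ is independent of $V$ and has a bounded second moment. Each part contributes at most $Cp$. ∎

### A.2 Proof of Proposition 4

We use Caffarelli's contraction theorem (Caffarelli, 2000), in the form stated by Chewi and Pooladian (2023). If $e^{-H_1}$ and $e^{-H_2}$ are smooth probability densities on $\mathbb R^q$ with $\nabla^2H_1\preceq I\preceq\nabla^2H_2$, then the Brenier map $T$ from the first to the second is $1$-Lipschitz. This map is the gradient of a convex function, and it satisfies $e^{-H_1}=e^{-H_2\circ T}\det\nabla T$ almost everywhere (McCann, 1997). The computation below adapts the transport proofs of Gaussian inequalities by Cordero-Erausquin (2002).

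Let $\phi$ be the standard Gaussian density and $\bar\phi(x)=K^{-1}\sum_j\phi(x-z_j)$. The function $\log(\bar\phi/\phi)$ is the logarithm of a sum of exponentials of affine functions, so it is convex. Hence $-\nabla^2\log\bar\phi\preceq I$.

Let $T$ be the Brenier map from $\bar\phi$ to $\phi$, and set $\Psi(x)=x-T(x)$. Almost everywhere, $\nabla T$ is symmetric and $0\preceq\nabla T\preceq I$. Thus $\Psi$ is $1$-Lipschitz.

Since $\log\det\nabla T\le\operatorname{tr}\nabla T-q=-\operatorname{div}\Psi$, for almost every $x$ we have
$$K^{-1}\phi(x-z_j)\le\bar\phi(x)\le\phi(x-\Psi(x))\,e^{-\operatorname{div}\Psi(x)}.$$
Take logarithms at $x=z_j+G$ and expand the squares. This gives
$$\tfrac12|\Psi(z_j+G)-z_j|^2\le\log K+G^\top(\Psi(z_j+G)-z_j)-\operatorname{div}\Psi(z_j+G).$$
The last two terms cancel in expectation by Stein's identity. ∎

### A.3 Proof of Proposition 5

Put $\ell=\varepsilon-\kappa$. For a probability vector $w\in\mathbb R^K$, write $\bar z_w=\sum_iw_iz_i$. Define
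$$g_\beta(y)=\min_w\Big\{\beta^\top\bar z_w+\ell\,|y-\bar z_w|+\kappa\sum_iw_i|y-z_i|\Big\},\qquad\psi_\beta=g_\beta\circ\Psi.\tag{4}$$
The objective combines the loss of an average with the average of the losses, as in Q-aggregation (Dai et al., 2012).

For each $w$, the objective is $\varepsilon$-Lipschitz in $y$ and affine in $\beta$, with slope $\bar z_w$ in a fixed compact set. This proves both Lipschitz properties. It also shows that, wherever $\beta\mapsto g_\beta(y)$ is differentiable, its gradient is $\bar z_w$ for any minimizer $w$.

Fix $\beta\in\mathcal B$, a point $y$, a minimizer $w$ and an index $j$, and write $\bar z=\bar z_w$. It remains to show that $|\bar z-z_j|^2\le A|y-z_j|^2$. This is clear if $\bar z=y$. Otherwise, the derivative of the objective from $w$ towards the $j$-th vertex of the simplex is nonnegative:
$$0\le\beta^\top(z_j-\bar z)+\ell\,\frac{(\bar z-y)^\top(z_j-\bar z)}{|\bar z-y|}+\kappa|y-z_j|-\kappa\sum_iw_i|y-z_i|.$$
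Because $\beta\in\mathcal B$, the triangle inequality gives
$$\beta^\top(z_j-\bar z)=\sum_iw_i\beta^\top(z_j-z_i)\le\kappa|y-z_j|+\kappa\sum_iw_i|y-z_i|.$$
Combining the two displays, and writing $t=|\bar z-y|$, we obtain
$$(\bar z-y)^\top(\bar z-z_j)\le\frac{2\kappa}{\ell}\,t\,|y-z_j|.$$
Consequently,
$$|\bar z-z_j|^2=|y-z_j|^2-t^2+2(\bar z-y)^\top(\bar z-z_j)\le|y-z_j|^2-t^2+\frac{4\kappa}{\ell}\,t\,|y-z_j|.$$
The maximum of the right-hand side over $t$ is $A|y-z_j|^2$. ∎

### A.4 Proof of Theorem 6

For $\beta\in\mathcal B$, take $\gamma=\beta$ and $f_0(x)=f_\beta(x):=\psi_\beta(x)-\beta^\top x$. Here $\psi_\beta$ and $\Psi$ act on the first $q$ coordinates. These parameters belong to $\Theta_\varepsilon$, their BCF is $f_\beta$, and the response follows (2).

**A prior on $\mathcal B$.** Let $s=c/(\sqrt q(1+\delta))$ and $\chi(\beta)=\min\{1,\operatorname{dist}(\beta,\mathbb R^q\setminus\mathcal B)/s\}$. Put $t=\sqrt{6\log K}$. Since $K\ge2$, we have $\delta\sqrt q=4\sqrt{\log K}\ge1+t\ge2$. It follows that
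$$c\ge s(\sqrt q+t+1),\qquad\kappa\ge s(t+1).$$
Thus $\chi(sG)=1$ whenever $|G|\le\sqrt q+t$ and $G^\top(z_i-z_j)\le t|z_i-z_j|$ for all $i\ne j$. For $G\sim N(0,I_q)$, concentration and a union bound give
$$\mathrm E\chi(sG)^2\ge1-\big(1+K(K-1)\big)K^{-3}\ge1-1/K.$$
Let $\pi$ be the density proportional to $\chi^2$ times the $N(0,s^2I_q)$ density. It is Lipschitz and supported in $\mathcal B$. Since $|\nabla\chi|\le1/s$,
$$J:=\int\frac{|\nabla\pi|^2}{\pi}=\frac{\mathrm E|2\nabla\chi(sG)-\chi(sG)G/s|^2}{\mathrm E\chi(sG)^2}\le\frac{(2+\sqrt q)^2}{s^2(1-1/K)}\le\frac{q^2K(1+\delta)^4}{(K-1)c^2}.$$

**Estimating $\beta$.** We apply the van Trees argument (Gill and Levit, 1995) with $\beta\sim\pi$. The variables $(X_i,Z_i)_{i\le n}$ are independent of $\beta$. Given them, the joint density of $(\beta,Y_1,\dots,Y_n)$ is Lipschitz and compactly supported in $\beta$. Its score in $\beta$ is
$$S=\nabla\log\pi(\beta)+\frac1\sigma\sum_{i=1}^n\xi_i\big(\nabla_\beta\psi_\beta(X_i)-Z_i\big).$$
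The terms are orthogonal, so Propositions 4 and 5 give $\mathrm E|S|^2\le J+2An(\log K)/\sigma^2$. For any estimator $\hat\beta$ with finite risk, integration by parts in $\beta$ gives $\mathrm E[(\hat\beta-\beta)^\top S]=q$. By Cauchy–Schwarz,
$$\mathrm E|\hat\beta-\beta|^2\ge q^2/\mathrm E|S|^2\ge\underline\rho.\tag{5}$$

**Estimating the BCF.** Let $V'$ consist of the first $q$ coordinates of $V$. Given an estimator $\hat f$ with finite risk, set $\hat\beta=-\mathrm E_{P_{\rm tr}}[V'\hat f(X)]$, where the expectation is over a new observation. By Stein's identity, $-\mathrm E_{P_{\rm tr}}[V'f_\beta(X)]$ lies within $\varepsilon$ of $\beta$. Bessel's inequality then gives
$$|\hat\beta-\beta|\le\|\hat f-f_\beta\|+\varepsilon.$$
The first claim follows from (5) and Minkowski's inequality.

**Worst-case risk.** Define $\Gamma(\beta)\ge0$ by $\sigma^2+\Gamma(\beta)^2=\sup_{|z|\le k}\mathcal R(P_z,\hat f)$, with the risk computed in the model indexed by $\beta$. We may assume that it is almost surely finite. Put $m_\beta(z)=\mathrm Ef_\beta(z+V)$. For $|z|\le k$, Jensen's inequality and the Lipschitz property of $\psi_\beta$ give
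$$|m_\beta(z)-\mathrm E_V\hat f(z+V)|\le\Gamma(\beta),\qquad|m_\beta(z)-m_\beta(-z)+2\beta^\top z|\le2\varepsilon k.$$
Apply these bounds to two parameters $\beta$ and $\beta'$, at $z=\pm k(\beta-\beta')/|\beta-\beta'|$. This yields
$$k|\beta-\beta'|\le\Gamma(\beta)+\Gamma(\beta')+2\varepsilon k.$$
Let $\beta'$ be a conditionally independent draw from the posterior of $\beta$. Then $\Gamma(\beta')$ has the same distribution as $\Gamma(\beta)$. Applying (5) to the posterior mean gives $\mathrm E|\beta-\beta'|^2\ge2\underline\rho$. Hence $k\sqrt{2\underline\rho}\le2(\mathrm E\Gamma(\beta)^2)^{1/2}+2\varepsilon k$, which proves the second claim. ∎

### A.5 Proof of Proposition 7

By the cap bound, a uniform vector of length $c$ in $\mathbb R^q$ lies outside $\mathcal B$ with probability at most $K^2e^{-q\delta^2/2}<1$. We can therefore fix $\beta\in\mathcal B$ with $|\beta|=c$. Put $\eta=\kappa/\varepsilon$ and
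$$C_j=\Big\{x:(x-z_j)^\top(z_i-z_j)\le\tfrac{1-\eta}{2}|z_i-z_j|^2\text{ for all }i\Big\}.$$
For $x\in C_j$ and $x'\in C_i$, we have $(x'-x)^\top(z_i-z_j)\ge\eta|z_i-z_j|^2$, and so $|x'-x|\ge\eta|z_i-z_j|$. The function equal to $\beta^\top z_j$ on $C_j$ is thus $\varepsilon$-Lipschitz on $\bigcup_jC_j$. By McShane's extension theorem, it extends to an $\varepsilon$-Lipschitz function $\psi$ on $\mathbb R^p$.

Let $f(x)=\psi(x)-\beta^\top x$. Generate samples from the two models $(f_0,\gamma)=\pm(f,\beta)$ using the same $(Z_i,V_i,\xi_i)$. By (2), the samples coincide if each $X_i$ lies in the cell of its own environment. This fails with probability at most $nK\exp\{-(1-\eta)^2\Delta^2/8\}$.

When the samples coincide, any estimator satisfies
$$\tfrac12\|\hat f-f\|^2+\tfrac12\|\hat f+f\|^2\ge\|f\|^2\ge|\mathrm E[Vf(X)]|^2\ge(c-\varepsilon)^2,$$
by Bessel's inequality and Stein's identity. Taking expectations proves the claim. ∎

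### A.6 Proof of Proposition 8

**One block.** Consider a dimension $b\to\infty$ and an integer $N$ with $b+1\le N\le(b+2)^2$. Take $\lfloor N/(b+1)\rfloor$ independent uniform rotations of a regular simplex inscribed in the unit sphere of $\mathbb R^b$. Their vertices $u_1,\dots,u_{N'}$ have mean zero and covariance $I_b/b$, and $N/2\le N'\le N$.

Inner products within a simplex equal $-1/b$. By the cap bound and a union bound, we can fix rotations such that $|u_i^\top u_j|\le b^{-1/3}$ for all $i\ne j$. Let $Z$ be uniform on the points $z_i=ru_i$, where
$$r^2=2\log N-2(\log N)^{3/4}.$$
Then $\max_{i\ne j}|z_i^\top z_j|\to0$.

Put $L_i(x)=\exp(z_i^\top x-r^2/2)$ and $\bar L=\sum_iL_i/N'$. The density of $X$ is $\phi\bar L$, and $\mathbb P(Z=z_i\mid X)=L_i(X)/(N'\bar L(X))$. Completing the square gives, for $i\ne j$,
$$\Pi_{ij}:=\mathrm E\big[\mathbb P(Z=z_i\mid X)\,\mathbb P(Z=z_j\mid X)\big]=\frac{e^{z_i^\top z_j}}{N'^2}\,\mathrm E\frac1{\bar L(z_i+z_j+G)}.\tag{6}$$

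We bound the last expectation from below, evaluating all functions at $z_i+z_j+G$. Let $F$ be the event that both $z_i^\top G$ and $z_j^\top G$ are at most $\frac12(\log N)^{3/4}$. Its probability tends to one. On $F$,
$$\max\{L_i,L_j\}\le N\exp\{o(1)-\tfrac12(\log N)^{3/4}\}=o(N').$$
For $l\notin\{i,j\}$, we have $\mathrm EL_l=\exp\{z_l^\top(z_i+z_j)\}=1+o(1)$. Hence $\mathrm E[\bar L1_F]\le1+o(1)$. By Cauchy–Schwarz,
$$\mathrm E[1/\bar L]\ge\mathbb P(F)^2/\mathrm E[\bar L1_F]\ge1-o(1).$$
All these bounds are uniform in $i\ne j$. By (6), $\Pi_{ij}\ge(1-\eta)/N'^2$ for some $\eta\to0$. It follows that, for every function $g$,
$$\mathrm E\operatorname{Var}(g(Z)\mid X)=\tfrac12\sum_{i,j}\Pi_{ij}\big(g(z_i)-g(z_j)\big)^2\ge(1-\eta)\operatorname{Var}g(Z).\tag{7}$$
Taking $g$ linear gives $(1-\eta)(r^2/b)I_b\preceq D\preceq\operatorname{Cov}(Z)=(r^2/b)I_b$.

Next, let $h$ be Lipschitz and take $g(Z)=\mathrm E[h(X)\mid Z]$. By (7), $\operatorname{Var}\mathrm E[g(Z)\mid X]\le\eta\operatorname{Var}g(Z)$. Therefore
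$$\operatorname{Var}g(Z)=\operatorname{Cov}\big(\mathrm E[g(Z)\mid X],h(X)\big)\le\sqrt{\eta\operatorname{Var}g(Z)\operatorname{Var}h(X)},$$
so $\operatorname{Var}g(Z)\le\eta\operatorname{Var}h(X)$. The Gaussian Poincaré inequality now gives
$$(1-\eta)\operatorname{Var}h(X)\le\mathrm E\operatorname{Var}(h(X)\mid Z)\le\mathrm E|\nabla h(X)|^2.$$
For large $b$, the law of $X$ thus satisfies a Poincaré inequality with constant $2$.

**Several blocks.** We now take products, as in sparse superposition codes (Joseph and Barron, 2012). Let $m$ be the largest integer in $\{1,\dots,q\}$ such that $(\lceil q/m\rceil+1)^m\le K$. It exists because $K\ge q+1$. Since $2^m\le K$, we have $m=o(q)$.

Split the $q$ coordinates into $m$ blocks of sizes $b\in\{\lfloor q/m\rfloor,\lceil q/m\rceil\}$, and let $N=\lfloor K^{1/m}\rfloor$. Then $b\to\infty$ and $N\ge b+1$. The maximality of $m$ gives $K<(b+2)^{m+1}$, so $N\le(b+2)^2$.

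Use the design above independently in each block. The product has at most $N^m\le K$ atoms, and $|Z|^2=mr^2\le2\log K$. Both $D$ and $\operatorname{Cov}(Z)$ are block diagonal, and $r^2/b=(1+o(1))\,2(\log K)/q$. Finally, Poincaré inequalities tensorize, so the constant $2$ holds for the whole vector $X$, including its unshifted coordinates. ∎

### A.7 Proof of Theorem 9

The assumptions imply that $\delta\to0$, $\kappa/\varepsilon\to0$ and $K\to\infty$. Thus $\underline\rho/\rho\to1$. Since $\rho\le c^2$, both lower bounds follow from Theorem 6.

For the upper bounds, use Algorithm 1 with the designs of Proposition 8. All estimates below are uniform over $\Theta_\varepsilon$. For an observation independent of the pilot estimates, (3) gives
$$Y-\hat a_0-\hat a^\top X=\sigma\xi+e,\qquad e=(a-\hat a)^\top X+h(X)-\hat a_0-\beta^\top Z.$$
By Lemma 11 and Proposition 8,
$$\mathrm Ee^2\le C\Big(\varepsilon^2+\frac p{n_0}+\frac{\log K}{q}\Big).\tag{8}$$
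Our choice of $n_0$ gives $p/n_0\to0$ and $n_0/n\to0$. In particular, $\mathrm Ee^2\to0$.

We have $\mathrm E[\widetilde V\mid X]=0$ and $-\mathrm E[\widetilde VZ^\top]=D$. Hence $\tilde\beta$ is unbiased for $\beta$, given the pilot estimates. Since $|\widetilde V|^2\le8\log K$,
$$\mathrm E|\tilde\beta-\beta|^2\le\frac{\sigma^2\operatorname{tr}(D^{-1})+8(\log K)\,\lambda_{\min}(D)^{-2}\,\mathrm Ee^2}{n-2n_0}\le(1+o(1))\,v.$$
Write $\omega=c^2/(c^2+v)$, and note that $\rho=c^2v/(c^2+v)$. Then
$$\mathrm E|\hat\beta-\beta|^2\le(1-\omega)^2c^2+(1+o(1))\,\omega^2v=\rho+o(1),\tag{9}$$
$$\mathrm E|\hat\beta|^2\le(1+o(1))\,\omega^2(c^2+v)\le c^2+o(1).\tag{10}$$

By (3),
$$\hat f(X)-f_\star(X)=(\beta-\hat\beta)^\top X+(\hat a-a)^\top X+\hat a_0-h(X).$$
The terms after the first have total mean square $o(1)$, and $\operatorname{Cov}(X)\preceq(1+o(1))I_p$. With (9), this proves $\mathrm E\|\hat f-f_\star\|^2\le\rho+o(1)$.

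Under $P_z$, the residual is
$$Y-\hat f(X)=\big[\sigma\xi+\hat\beta^\top V+(\hat\beta-\beta)^\top z\big]+\big[(a-\hat a)^\top(z+V)+h(z+V)-\hat a_0\big].$$
Condition on the training data and let $|z|\le k$. The first bracket has second moment at most $\sigma^2+|\hat\beta|^2+k^2|\hat\beta-\beta|^2$. Since $|Z|\le\sqrt{2\log K}$ during training, the second bracket has $L_2$ norm at most
$$(1+k)|\hat a-a|+|\hat a_0-a_0|+\varepsilon\big(1+k+\sqrt{2\log K}\big).$$
This bound tends to zero in mean square when $\varepsilon^2\log K\to0$. The upper bound on $\mathcal W_n$ follows from (9) and (10). ∎
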